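# Self-avoiding Walks Fit in Square-root Space: Near-tight Memory Bounds for HSAW Sampling

Claude

*Autonomous unpublished manuscript*

## Abstract

Hitting Self-avoiding Walks (HSAWs) are the samples behind spread interdiction in the Linear Threshold model. A generator must never revisit a node, and remembering the visited nodes takes linear memory. Nguyen, Cano, Vu and Dinh avoid this cost on GPU threads by storing a pseudorandom seed, testing for cycles heuristically and rechecking afterwards. We ask how much memory a generator needs if its output is to follow the true HSAW distribution.

The answer is about $\sqrt n$. Consider any directed $n$-node network, given read-only, whose probabilities at each node share a polynomially bounded denominator. For $0<\epsilon\le 1/2$, we print an HSAW within total variation distance $\epsilon$ in expected polynomial time, using $O(\sqrt{n\log(n/\epsilon)}\,\log n)$ bits. This holds even when the walk has $\Omega(n)$ nodes. A variant samples exactly and exceeds this space with probability at most $\epsilon$. Conversely, error $\epsilon$ requires $\Omega(\min\{n,\sqrt{n\log(1/\epsilon)}\})$ bits on some networks.

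## 1 Introduction

Algorithms that promote or contain a cascade often work from many reverse samples of the diffusion [2]. In the Linear Threshold (LT) model [3], such a sample is a walk along incoming edges. Nguyen et al. [1] showed that spread interdiction amounts to blocking the walks that reach an infected node without repeating a node. They call these walks HSAWs.

They also identified memory as the obstacle to generating many walks in parallel. The usual generator spends $\Omega(n)$ space on the visited set, whereas their GPU threads keep only $O(1)$ words. The threads can miss cycles, so each candidate is rebuilt from its seed and checked again. This leaves a basic question open: *how much must a generator remember in order to produce a correctly distributed HSAW?*

On a complete graph, the birthday paradox ends the walk after about $\sqrt n$ steps. In a general directed network, a walk can survive for $\Omega(n)$ steps and pass repeatedly near its own trace. We show that the birthday scale nevertheless governs the memory. Under the input model of Section 2, our results are as follows.

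- **Sublinear space.** We give an expected polynomial-time sampler with error $\epsilon\le1/2$ that uses $O(\sqrt{n\log(n/\epsilon)})$ words of $O(\log n)$ bits. To our knowledge, no sublinear bound was known for arbitrary networks.
- **Exact samples.** Exact sampling takes $\Theta(n)$ bits in the worst case, but only $O(\sqrt n\log^{3/2}n)$ bits in expectation.
- **Near-optimality.** For every $\epsilon\le1/2$, our upper and lower bounds differ by a factor $O(\log^{3/2}n)$. The worst-case error of any sampler with $o(\sqrt n)$ bits tends to 1.

The sampler records only a few of the walk's visits. They are chosen so that two unrecorded visits far apart in time cannot be at the same node. Given this record, the forgotten pieces are independent and can be redrawn in expected polynomial time. We can therefore test and print the walk one piece at a time.

The lower bounds concern the distribution of the whole walk. They do not contradict the experiments in [1], and they do not rule out estimating a particular statistic in less space.

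**Organization.** Section 2 defines the problem and states the lower bounds. Section 3 constructs the record, and Section 4 turns it into a sampler. Section 5 discusses earlier work and Section 6 concludes. All proofs are in the appendix.

## 2 Models and Problem Definitions

Let $\mathcal G=(V,E,w)$ be a directed network with $n$ nodes and $\sum_u w(u,v)\le1$ for all $v$. Each node $v$ is initially infected with probability $p(v)$, independently, and some $p(v)$ is positive. We fix a constant $c\ge1$ and assume that, for each $v$, the numbers $p(v)$ and $w(\cdot,v)$ are given with a common denominator at most $n^c$. The usual weights $1/d_{in}(v)$ are of this kind.

### 2.1 Hitting Self-avoiding Walks

Following [1], an HSAW is a sequence $h=\langle v_1,\dots,v_l\rangle$ of $l\ge1$ distinct nodes, with weight
$$p(v_l)\prod_{i<l}(1-p(v_i))\,w(v_{i+1},v_i).$$
Let $\nu$ be the distribution proportional to these weights.

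Equivalently, add two absorbing states $\top,\bot$ and consider the Markov chain with
$$P(v,\top)=p(v),\qquad P(v,u)=(1-p(v))\,w(u,v).$$
The remaining probability goes to $\bot$, and $X_0$ is uniform on $V$. The word *node* always refers to an element of $V$.

For a horizon $T\ge n$, let $\mu$ be the law of $X=(X_0,\dots,X_T)$. Call $X$ *valid* if it repeats no node and $X_T=\top$. Then $\nu$ is $\mu$ conditioned on validity. The one-node walks alone show that
$$Z:=\mu(\text{valid})\ge n^{-c-1}.\tag{1}$$
One step of the chain can be drawn exactly in $O(\log n)$ space and expected polynomial time.

### 2.2 Sampling in Bounded Space

**Definition 1 ($\epsilon$-sampler).** A *sampler* has read-only access to $(\mathcal G,p)$, a one-way stream of random bits and a write-only output stream. It prints a sequence of nodes. It is an *$\epsilon$-sampler* if the law of this sequence is within total variation distance $\epsilon$ of $\nu$. Its *space* is the number of bits of working memory it uses.

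Linear space is always enough.

**Lemma 1.** *There is an exact sampler with $O(n)$ bits of space and expected polynomial running time.*

**Complexity and Hardness.** The following bounds hold for samplers of unlimited running time, even if they are designed for one particular network.

**Theorem 1.** *For large $n$, there are $n$-node networks on which every $\epsilon$-sampler needs the following worst-case space.*

1. *$\Omega(\min\{n,\sqrt{n\log(1/\epsilon)}\})$ bits, for any $0\le\epsilon\le1/2$.*
2. *The same bound divided by $\log n$, on networks of in-degree at most 3, for any $\epsilon\le n^{-C}$. Here $C$ is an absolute constant.*
3. *$\Omega(\sqrt n)$ bits, for any fixed $\epsilon<1$. The implied constant depends on $\epsilon$.*

## 3 Short Records of Self-avoiding Walks

Throughout this section $n\ge5$ and $\ell$ is an integer with $2\le\ell\le\sqrt n$. Put
$$K=\lceil n/\ell\rceil,\qquad T=K\ell,\qquad \lambda=n/\ell^2 .$$

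### 3.1 Definition and Properties

The *skeleton* of $X$ consists of the states $x_j=X_{j\ell}$ for $0\le j\le K$. *Block* $j$ is the part of $X$ at times $(j-1)\ell<t<j\ell$, and $B_j$ is the set of nodes it visits. Given the skeleton, the blocks are independent.

Let $b_j=P^\ell(x_{j-1},x_j)$, and call block $j$ *rare* if $b_j<n^{-3}$. For $u\in V$ and $R\subseteq V$, define
$$g_j(u,R)=\frac{\Pr[u\in B_j,\ B_j\cap R=\emptyset,\ X_{j\ell}=x_j\mid X_{(j-1)\ell}=x_{j-1}]}{\max\{b_j,n^{-3}\}}.$$
Thus
$$g_j(u,R)\le\Pr[u\in B_j,\ B_j\cap R=\emptyset\mid\text{skeleton}],\tag{2}$$
with equality unless block $j$ is rare. The *demand* for $u$ from block $j$ onwards is
$$Q_j(u,R)=\sum_{i=j}^K g_i(u,R),\qquad Q_{K+1}=0.$$
Demand is non-increasing in both $j$ and $R$. It involves no self-avoidance constraint, so it is easy to approximate.

**Lemma 2.** *Given the skeleton, $j$, $u$ and $R$, a deterministic algorithm computes a number $\tilde Q_j(u,R)$ within $1/\ell$ of $Q_j(u,R)$, in polynomial time and $O(\log^2n)$ additional bits.*

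**Definition 2 (Pins and record).** Scan the blocks in time order. Suppose block $j$ visits node $u$ at time $t$. Let $R$ be the set of nodes pinned before time $t$, and $R_j$ the set pinned before block $j$. The visit is

- *contested* if $\tilde Q_{j+1}(u,R)\ge2/\ell$;
- *unexpected* if $\tilde Q_j(u,R_j)<4/\ell$.

In either case we *pin* it, that is, we store the pair $(t,u)$. Once a block ends with more than $12n/\ell$ pins made in total, no further pins are made.

The *record* of $X$ is its skeleton together with its pins. It is *short* if it has at most $12n/\ell$ pins, and *long* otherwise.

### 3.2 Self-avoidance ↔ Block Tests

We say that a block *passes* if it repeats no node, visits no skeleton node, and visits no node pinned in another block. Given the record, this test looks at a single block.

**Lemma 3.** *A trajectory with a short record is valid if and only if $x_K=\top$, the skeleton repeats no node, and every block passes.*

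The main estimate is that passing trajectories seldom have long records.

**Lemma 4.** $\mu(\text{the record is long and every block passes})\le4e^{-\lambda}$.

The two kinds of pins are scarce for different reasons. A contested pin forbids a node that later blocks are likely to visit, so many such pins make a collision almost certain. An unexpected pin is a visit to a node whose total remaining demand is $O(1/\ell)$. There are only $n$ nodes, so we expect $O(n/\ell)$ such visits.

## 4 Small-space HSAW Sampling Algorithm

### 4.1 Redrawing Forgotten Blocks

A block may contain many pins. The chance that a fresh block reproduces all of them can be exponentially small, so we redraw it in smaller pieces. A *gap* is an interval between two consecutive recorded times.

**Lemma 5.** *Given the record, the contents of the gaps are independent. A gap $(a,b)$ can be drawn from its conditional law as follows. Run the chain from the state recorded at time $a$. Accept if Definition 2 pins nothing strictly between $a$ and $b$ and the run ends in the state recorded at time $b$. Otherwise retry.*

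*If $q_{a,b}$ is the acceptance probability, then*
$$\mathbb E_\mu\Big[\sum_{\text{gaps }(a,b)}1/q_{a,b}\Big]\le T^2(n+2).$$

To *redraw* a block is to draw each of its gaps in this way, using fresh random bits.

### 4.2 Combined Algorithm

**Algorithm 1.** Repeat the following attempt until a walk is printed.

1. Run the chain for $T$ steps, keeping only the skeleton. Abandon the attempt if $x_K\ne\top$ or the skeleton repeats a node.
2. For $j=1,\dots,K$, run $\ell$ steps from $x_{j-1}$ repeatedly until a run ends at $x_j$. Take this run as block $j$, store its pins, and erase it.
3. For $j=1,\dots,K$, redraw block $j$ once, test it, and erase it. Abandon the attempt if any block fails.
4. For $j=1,\dots,K$, redraw block $j$ until it passes.
   - If the record is short, print $x_{j-1}$ and the block at once, omitting $\top$. Then erase the block.
   - If the record is long, keep the block. At the end, print the walk if the trajectory is valid, and otherwise abandon the attempt.

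Step 3 accepts each record with exactly the probability that offsets the conditioning in Step 4. The *truncated* algorithm abandons every attempt whose record is long.

**Theorem 2.** *Let $0<\epsilon\le1/2$ and $s=\sqrt{n\log(n/\epsilon)}\,\log n$. For the networks of Section 2 there are:*

1. *an exact sampler that uses $O(s)$ bits with probability at least $1-\epsilon$, and $O(n\log n)$ bits always;*
2. *an $\epsilon$-sampler that always uses $O(s)$ bits and always prints an HSAW.*

*The expected running time of both is bounded by a polynomial in $n$ that does not depend on $\epsilon$.*

Combining Theorems 1 and 2 with Lemma 1 gives the following. For the bound in expectation, take $\epsilon=1/n$ in Theorem 2(1).

**Corollary 1.** *For $0\le\epsilon\le1/2$, the optimal worst-case space of an $\epsilon$-sampler is $\min\{n,\sqrt{n\log(1/\epsilon)}\}$ up to a factor $O(\log^{3/2}n)$. Exact sampling takes $\Theta(n)$ bits in the worst case, and is possible with expected peak space $O(\sqrt n\log^{3/2}n)$.*

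## 5 Related Work

The closest work is [1], which introduced HSAWs and raised the memory issue. Classical static samplers for self-avoiding walks keep the whole walk in memory [4]. Chen et al. [5] and Lyu and Zhu [6] construct short-seed hash functions for low-space cycle finding. They bound the probability of reaching given collisions, and do not reproduce the law of the walk. Streaming simulation of ordinary random walks also separates nodes by their chance of being revisited [7]. There, memory is needed because the graph can be read only a few times.

The square root has a precedent in communication complexity. Babai, Frankl and Simon [8] showed that two-party set disjointness under product distributions costs $\tilde\Theta(\sqrt n)$ bits. Sharper bounds appear in [9, 10], and a multiparty version in [11]. Selecting elements by the conditional probability that another party holds them is an idea used in [9]. Our contested pins also resemble the greedy fingerprints of Kleitman and Winston [12]. Those protocols let each party hold its whole input and compute freely. A sampler must separate all pairs of blocks with one record, compute that record efficiently, and regenerate the blocks it has erased.

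Ambainis et al. [13] proved a square-root communication lower bound for sampling two disjoint sets. Chattopadhyay, Goodman and Zuckerman [14] relate such bounds to small-space samplers. Theorem 1 follows this route, using an adaptation of the lower-bound argument in [8]. The additional work is to embed the problem in HSAWs and to cover the stated range of errors.

## 6 Conclusion

With read-only access and polynomially bounded denominators, generating an HSAW to constant or inverse-polynomial accuracy takes $\tilde\Theta(\sqrt n)$ bits in the worst case. A logarithmic gap remains between our bounds. The running time is a large polynomial, and we have not implemented the algorithm. Whether square-root space is compatible with a speed close to that of plain rejection sampling remains open.

## A Proofs of Lemmas and Theorems

### Proof of Lemma 1

Keep the printed prefix as a bitmap, together with its last node. Using a second bitmap, simulate continuations until one completes the prefix to a valid trajectory. Commit only to the first step of that continuation, and repeat. Each step has the correct conditional law under $\nu$.

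Summing over prefixes $\pi$ of a given length with $\nu(\pi)>0$, the expected number of trials for that step is
$$\sum_\pi\frac{\nu(\pi)}{\mu(\text{valid}\mid\pi)}=\sum_\pi\frac{\mu(\pi)}Z\le\frac1Z .$$
This is polynomial by (1). ∎

### Proof of Lemma 2

We use Nisan's theorem [15] in its matrix form. Given an $N\times N$ rational stochastic matrix and $t\le N^{O(1)}$, any entry of the $t$-th power can be approximated deterministically to any inverse-polynomial additive error, in polynomial time and $O(\log^2N)$ space.

Both $b_i$ and the numerator of $g_i(u,R)$ are such entries. For the numerator, add to the chain a step counter, a flag for visiting $u$, and a dead state for meeting $R$. The transition probabilities are computed on demand.

Approximate both numbers within $n^{-6}$. The numerator is at most $b_i$, and the denominator is at least $n^{-3}$. Hence the resulting ratio is within $2n^{-3}$ of $g_i(u,R)$. Round it to a multiple of $n^{-3}$ and sum over at most $n$ blocks. The total error is at most $3n^{-2}\le1/\ell$. ∎

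### Proof of Lemma 3

The conditions are clearly necessary. If they hold, a repeated node can only come from two unpinned visits in different blocks $j<j'$.

Let $u$ be such a node, and let $R$ be the set pinned before its visit in block $j$. The record is short, so pinning never stopped. The first visit is therefore not contested, and the second is not unexpected. Since $R\subseteq R_{j'}$, Lemma 2 and monotonicity give
$$3/\ell\le Q_{j'}(u,R_{j'})\le Q_{j+1}(u,R)<3/\ell,$$
a contradiction. ∎

### Proof of Lemma 4

Let $\mathcal P$ be the event that every block passes. On $\mathcal P$, no block repeats a node and $B_j\cap R_j=\emptyset$ for all $j$.

For the first two bounds we condition on the skeleton. Let $\mathcal F_j$ be generated by blocks $1,\dots,j$. Then $R_j$ is $\mathcal F_{j-1}$-measurable, and block $j$ is independent of $\mathcal F_{j-1}$.

*Contested pins.* Let $N_1$ be their number, and put $H_i=\Pr[B_i\cap R_i\ne\emptyset\mid\mathcal F_{i-1}]$. List the nodes of all pins in order as $u_1,u_2,\dots$. Let $j(k)$ be the block of the $k$-th pin, and let $R^{(k)}=\{u_1,\dots,u_{k-1}\}$.

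Split the event $B_i\cap R_i\neq\emptyset$ according to the least $k$ with $u_k\in B_i$. By (2),
$$H_i\ge\sum_{k:\,j(k)<i}g_i(u_k,R^{(k)}).$$
Summing over $i$ gives
$$\sum_iH_i\ge\sum_kQ_{j(k)+1}(u_k,R^{(k)})\ge N_1/\ell,$$
because each contested pin contributes at least $1/\ell$. Since $(1-H_i)e^{H_i}\le1$, successive conditioning yields
$$\mathbb E\prod_i\mathbf 1[B_i\cap R_i=\emptyset]\,e^{H_i}\le1 .$$
By Markov's inequality,
$$\Pr[\mathcal P,\ N_1>n/\ell]\le e^{-\lambda}.\tag{3}$$

*Unexpected pins outside rare blocks.* Let $N_2$ be their number, and let $U_j=\{u:Q_j(u,R_j)<5/\ell\}$. Put $Y_j=0$ if block $j$ is rare, and otherwise
$$Y_j=|B_j\cap U_j|\cdot\mathbf 1[B_j\cap R_j=\emptyset].$$
On $\mathcal P$ we have $N_2\le\sum_jY_j$. By the equality case of (2),
$$y_j:=\mathbb E[Y_j\mid\mathcal F_{j-1}]\le\sum_{u\in U_j}g_j(u,R_j).$$
Fix a node $u$, and let $j_0$ be the first index with $u\in U_{j_0}$, if there is one. The sets $R_j$ increase, so the total contribution of $u$ is at most
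$$\sum_{j\ge j_0}g_j(u,R_{j_0})=Q_{j_0}(u,R_{j_0})<5/\ell.$$
Hence $\sum_jy_j\le5n/\ell$ for every trajectory.

As $0\le Y_j\le\ell$, convexity gives $\mathbb E[e^{Y_j/\ell}\mid\mathcal F_{j-1}]\le e^{(e-1)y_j/\ell}$. Therefore $\mathbb E\exp\big(\sum_j(Y_j-(e-1)y_j)/\ell\big)\le1$, and
$$\Pr[\mathcal P,\ N_2>10n/\ell]\le e^{5(e-1)\lambda-10\lambda}\le e^{-\lambda}.\tag{4}$$

*Pins in rare blocks.* We now average over the skeleton as well. Given $x_0,\dots,x_{j-1}$, block $j$ is rare with probability at most $(n+2)/n^3$. The number $N_3$ of rare blocks thus satisfies
$$\mathbb Ee^{N_3}\le\big(1+(e-1)(n+2)/n^3\big)^n\le2 .$$
Except with probability $2e^{-\lambda}$, we have $N_3\le\lambda$, and then rare blocks contain at most $\lambda\ell=n/\ell$ pins.

A long record has more than $12n/\ell$ pins, so it exceeds one of these three allowances. Adding $2e^{-\lambda}$ to (3) and (4) proves the lemma. ∎

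### Proof of Lemma 5

Whether a visit is pinned depends only on its time, its node, the skeleton and the earlier pins. Fix a record $\tau$ of positive probability. For an unrecorded time $t$, let $C_t$ be the set of states that would be left unpinned at time $t$, given the skeleton and earlier pins of $\tau$. This set includes $\top$ and $\bot$.

By induction on time, $X$ has record $\tau$ exactly when it agrees with $\tau$ at the recorded times and $X_t\in C_t$ at all other times. The Markov property now gives the independence of the gaps and their stated conditional laws.

For the expectation, fix $a<b$ with no skeleton time strictly between them. Fix also the values $z=(z_t:t\le a\text{ or }t\ge b)$ of $X$ outside this interval. These values determine the skeleton and all pins up to time $a$. They therefore determine the value $q(z)$ that $q_{a,b}$ takes if $(a,b)$ is a gap. Moreover,
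$$\mu\big(z\text{ occurs and }(a,b)\text{ is a gap}\big)\le\mu(z_0,\dots,z_a)\;q(z)\prod_{t=b}^{T-1}P(z_t,z_{t+1}).$$
Divide by $q(z)$ and sum over all $z$ with $q(z)>0$. The prefix probabilities sum to 1. For each of the $n+2$ values of $z_b$, the suffix probabilities also sum to 1. Thus the pair $(a,b)$ contributes at most $n+2$, and there are at most $T^2$ pairs. ∎

### Proof of Theorem 2

Let $\lambda_0=\lceil\ln(4n^{c+1}/\epsilon)\rceil$. If $\lambda_0>n/4$, then $n=O(s)$ and Lemma 1 suffices. Otherwise run Algorithm 1 with $\ell=\lfloor\sqrt{n/\lambda_0}\rfloor\ge2$. Then $n/\ell\le2\sqrt{n\lambda_0}$, and by (1),
$$4e^{-\lambda}\le\epsilon Z.\tag{5}$$

*Distribution.* Consider a record $\tau$ whose skeleton survives Step 1. Steps 1 and 2 produce it with probability $\mu(\tau)$. Let $\alpha_j$ be the probability that block $j$ passes, given $\tau$. By Lemma 5, the blocks are conditionally independent.

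Let $X$ be a trajectory with record $\tau$ whose blocks all pass. An attempt produces $X$ in Step 4 with probability
$$\mu(\tau)\cdot\prod_j\alpha_j\cdot\frac{\mu(X\mid\tau)}{\prod_j\alpha_j}=\mu(X).$$
Every valid trajectory is of this form. No invalid trajectory is printed, by Lemma 3 for short records and by the explicit check for long ones. An attempt thus prints each valid $X$ with probability $\mu(X)$. The output law is $\nu$, and the expected number of attempts is $1/Z$.

The truncated algorithm outputs $\nu$ conditioned on a short record. By Lemma 4 and (5), the excluded event has $\nu$-probability at most $\epsilon$. So it is an $\epsilon$-sampler, and it makes at most $2/Z$ attempts in expectation.

*Space.* We hold $K+1$ skeleton states, at most $12n/\ell+\ell$ pins, one block, and the workspace of Lemma 2. This is $O((n/\ell)\log n)=O(s)$ bits.

More space, at most $O(n\log n)$ bits, is needed only when Step 4 is reached with a long record. By Lemma 4, this has probability at most $4e^{-\lambda}$ per attempt. Over the whole run it has probability at most $4e^{-\lambda}/Z\le\epsilon$.

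*Time.* Step 2 makes $\sum_j\mathbb E[1/b_j]\le K(n+2)$ trials in expectation. Step 3 has polynomial expected cost by Lemmas 2 and 5.

Given $\tau$, let $\gamma_j$ be the expected cost of redrawing and testing block $j$ once. Step 4, if reached, spends expected time $\gamma_j/\alpha_j$ on this block. It is reached with probability $\prod_i\alpha_i\le\alpha_j$. Its redraws therefore cost at most $\mathbb E\sum_j\gamma_j$ in expectation, which is polynomial by Lemmas 2 and 5.

The attempts are independent and identically distributed. Wald's identity and (1) complete the proof. ∎

### Proof of Theorem 1

A *transversal* is a subset of $[m]\times[M]$ with exactly one element in each of the $m$ rows. The *density* of a family of transversals is its probability under the uniform distribution. We adapt the argument of [8] to this setting.

**Lemma 6.** *Let $M\ge8$ and $m\ge16M$. For any independent random transversals $A,A'$, there is a family $F$ of density at most $e^{-m/100}$ such that*
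$$\Pr[A\cap A'\ne\emptyset\ \text{ or }\ A\in F\ \text{ or }\ A'\in F]\ge1/16 .$$

*Proof.* We may assume $\Pr[A\cap A'\neq\emptyset]<1/16$. Let $\mathcal A=\{a:\Pr[a\cap A'\ne\emptyset]\le1/8\}$, so that $\Pr[A\in\mathcal A]\ge1/2$. Put $k=\lfloor M/8\rfloor\ge M/16$. Greedily choose up to $k$ members of $\mathcal A$, each with at least $m/2$ elements outside the union of the earlier ones.

Suppose the process stops early, with union $U$. Then $|U|\le mM/8$, and every member of $\mathcal A$ has more than $m/2$ elements in $U$. For a uniform transversal $a$, the AM–GM inequality gives $\mathbb E\,7^{|a\cap U|}\le(7/4)^m$. Hence $\mathcal A$ has density at most $(\sqrt7/4)^m$, and we take $F=\mathcal A$.

Otherwise $k$ members are chosen. Let $F$ consist of the transversals disjoint from at least half of them. By Markov's inequality, $\Pr[A'\in F]\ge3/4$. Any half of the chosen members covers at least $km/4\ge mM/64$ elements. A uniform transversal misses a fixed set of that size with probability at most $e^{-m/64}$. Since $k\le m/128$, the density of $F$ is at most $2^ke^{-m/64}\le e^{-m/100}$. ∎

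**The network.** Choose integers $\Delta\ge2$, $d\ge1$ and $m$, and put $M=\Delta^d$, $L=md$ and $\kappa=e^{-2L/M}$. We require
$$M\ge400d,\qquad m\ge16M.\tag{6}$$
We describe the moves of the walk. A move from $v$ to $u$ with probability $q$ means $w(u,v)=q$.

A *gadget* consists of the words of length less than $d$ over $\mathbb Z_\Delta$, together with $L$ layers, each a copy of $\mathbb Z_\Delta^d$. Its *root* is the empty word.

- From a word of length less than $d$, the walk appends a uniform digit. It enters layer 1 when the length reaches $d$.
- From layer $i<L$, it drops the first digit, appends a uniform digit, and enters layer $i+1$.
- From layer $L$, it exits with probability $1/2$. Otherwise it makes the same shift move into layer 1, starting another lap.

Chain $r$ gadgets so that each exits to the root of the next. The last exits to a node with $p=1$, and $p=0$ everywhere else. This uses at most $2rLM$ nodes. We require $n\ge4rLM$ and make all remaining nodes *feeders*, which move to the first root with probability 1. Every in-degree is at most $\Delta+1$.

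There are at least $n/2$ feeders, and each gadget is crossed in a single lap with probability $1/2$. Let $\Phi$ be the event that the walk starts at a feeder. Then
$$\nu(\Phi)\ge2^{-r-1},\qquad 1-\nu(\Phi)\le2^{r+2}rLM/n.\tag{7}$$

**A test on the output.** Suppose a sampler has at most $2^{m/400}$ configurations on this network. In its output, mark the first occurrence of the first root, then the next occurrence of the second root, and so on.

Let $D_i$ be the event that the $i$-th mark exists and is followed by nodes of gadget $i$ in layers $1,\dots,L,1,\dots,L$, and then by the node to which that gadget exits. On $D_i$, let $A$ and $A'$ be the nodes printed in layers $1,d+1,\dots,(m-1)d+1$ during the first and second lap, respectively. Both are transversals.

Condition on $D_i$, on the configuration just after the $i$-th mark, and on the configuration $L$ printed nodes later. The event $D_i$ imposes separate conditions before and after the second configuration. By the Markov property, $A$ and $A'$ are then independent, so Lemma 6 supplies a family for each pair of configurations. Let $F_i$ be the union of these families. By (6), $\kappa\ge e^{-m/200}$ and $m\ge6400$. Hence $F_i$ has density at most
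$$2^{m/200}e^{-m/100}\le\kappa/64.\tag{8}$$

Let $E_i$ be the event that $D_i$ holds and that $A\cap A'\neq\emptyset$, $A\in F_i$ or $A'\in F_i$. Define
$$W_i=\mathbf 1_{E_i}-\tfrac1{16}\mathbf 1_{D_i}.$$
This is a function of the output with values in an interval of length 1. For the sampler, Lemma 6 gives
$$\mathbb E[W_i\mid\text{the run up to the $i$-th mark}]\ge0 .\tag{9}$$
That part of the run also determines $W_1,\dots,W_{i-1}$. If the mark does not exist, we condition on the entire run, and $W_i=0$.

**The test under $\nu$.** Given $\Phi$, the passages through the gadgets are independent. Each is the unconditioned walk from the root, conditioned to exit without repeating a node.

The unconditioned walk makes exactly two laps with probability $1/4$, independently of its digits $\xi_1,\xi_2,\dots$. Its word at the $t$-th step in the layers is $\xi_t\cdots\xi_{t+d-1}$. Thus $A$ and $A'$ are each uniform.

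The differences $\xi_{t+L}-\xi_t$ are independent and uniform, because each involves a new digit. The two laps collide exactly when one of $L$ windows of $d$ consecutive differences is entirely zero. Harris's inequality says that increasing events of independent bits are positively correlated. Applied to the indicators of nonzero differences, it shows that the laps avoid each other with probability at least $(1-1/M)^L\ge\kappa$.

It follows that $\nu(D_i\mid\Phi)\ge\kappa/4$. Under $\nu$ the sets $A$ and $A'$ are disjoint, so (8) gives $\nu(E_i\mid D_i,\Phi)\le2(\kappa/64)/\kappa=1/32$. Therefore
$$\mathbb E_\nu[W_i\mid\Phi]\le-\kappa/128.\tag{10}$$

**Choosing the parameters.** A sampler with $S$ bits has $2^{O(S+\log n)}$ configurations. In each case below $m\gg\log n$. It therefore suffices to show that the sampler above has error greater than $\epsilon$, since this forces $S=\Omega(m)$.

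*Part 3.* Take $d=1$, $\Delta=M$ and $m=16M$, so that $\kappa=e^{-32}$. Put $\beta=\exp(-r\kappa^2/2^{15})$, and consider the event $\sum_iW_i\le-r\kappa/256$.

By (9) and the Azuma–Hoeffding inequality, the sampler gives this event probability at most $\beta$. By (10) and Hoeffding's inequality, $\nu(\cdot\mid\Phi)$ gives it probability at least $1-\beta$. By (7), the error is at least
$$1-2\beta-2^{r+6}rM^2/n.$$
For fixed $\epsilon<1$, choose $r$ to be a large constant, and then $M=\lfloor c'\sqrt n\rfloor$ with $c'>0$ small. The error exceeds $\epsilon$, and $m=\Omega(\sqrt n)$.

For the other two parts take $r=1$. Walks that start at the root also satisfy (10), and walks that miss the root have $W_1=0$. By (7), $\mathbb E_\nu W_1\le-\kappa/512$. Comparing with (9), the error is at least $\kappa/512$. Put
$$\eta=\min\{\ln(1/(1024\epsilon)),\ 2^{-27}n\}.$$
The error exceeds $\epsilon$ whenever $2L/M\le\eta$.

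*Part 1.* If $\epsilon>e^{-32}/1024$, apply Part 3 with error $1/2$. Otherwise $\eta\ge32$ for large $n$. Take
$$d=1,\qquad\Delta=M=\lfloor\sqrt{n/(2\eta)}\rfloor,\qquad m=\lfloor\eta M/2\rfloor.$$
Then (6) holds, $4LM\le n$ and $2L/M\le\eta$. Moreover $m=\Omega(\sqrt{n\eta})$, as required.

*Part 2.* Choose $C$ so that $\eta\ge32\log_2n$ for large $n$. Take $\Delta=2$, let $M=2^d$ be the largest power of two not exceeding $\sqrt{n/(2\eta)}$, and put $m=\lfloor\eta M/(2d)\rfloor$. Since $M\ge2^{13}$ and $\eta\ge32d$, condition (6) holds. Again $4LM\le n$ and $2L/M\le\eta$. All in-degrees are at most 3, and $m=\Omega(\sqrt{n\eta}/\log n)$. ∎
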